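# How Much Mean IoU Can the Label Distribution Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

Segmentation models are evaluated by mean Intersection-over-Union (mIoU), yet they are often trained with pixel-wise losses whose weights or margins are fixed beforehand from label counts. We determine the best guarantee that any such design can offer. For every number of classes, the optimal worst-case approximation factor for the Jaccard loss, $1-mIoU$, is the golden ratio. With two or more foreground classes, it is $2$ if the label distribution is not used. Randomized labelling lowers these constants to exactly $5/4$ and $4/3$. Explicit rules attain all four values, whereas every class-weighted or logit-adjusted cross-entropy has a factor that grows with the number of classes. For deterministic rules we also find the minimax additive loss, $0.21995\ldots$, and the optimal guarantee at each level of the best achievable mIoU.

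## 1 Introduction

Semantic segmentation assigns a class to every pixel of an image. Its standard metric, mIoU, averages ratios of counts taken over a whole dataset. Training is most convenient with a loss that is a sum over pixels, so the objective and the metric differ, especially when the classes are imbalanced.

A popular response is to make the loss *distribution-aware*: count the pixels of each class once, and turn the counts into weights or margins. Yu et al. [2021] note that the right weights for IoU are unknown, since a rare class need not be a difficult one. They instead pre-compute two margin-offsets per class by minimizing a generalization bound. That bound compares a model's population IoU with its own training margins. It does not compare the model with the best possible segmentation.

Margins computed from counts know no more about difficulty than weights do. This leads to our question: *over all pixel-wise objectives that can be pre-computed from the label distribution, how close to the optimal mIoU can one be sure to get?*

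In this paper we answer it exactly. The answer has three features: (1) the guarantees hold for any number of classes, any imbalance and any dependence among the pixels of an image; (2) the matching lower bounds cover every pixel-wise loss, convex or not; (3) the optimal rules are explicit and can be applied to the softmax output of a trained network.

Section 2 reviews earlier work. Section 3 gives the rules and their guarantees, and Section 4 compares them with existing objectives. Section 5 concludes. The main proofs are in the appendix.

## 2 Related work

### 2.1 Distribution-aware learning objectives

Uneven margins [Li et al., 2002], label-distribution-aware margins [Cao et al., 2019] and logit adjustment [Menon et al., 2021] were designed for imbalanced classification. For the balanced error, class frequencies determine the optimal costs, and consistent pre-computed losses exist [Menon et al., 2021; Cortes et al., 2025]. Yu et al. [2021] bring pre-computed margins to IoU.

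The closest negative result is that of Eelbode et al. [2020]. They prove that a weighted Hamming similarity gives no nontrivial uniform approximation of the Dice or Jaccard score. Their statement concerns all pairs of masks, and leaves open how good the *minimizer* of a well-designed loss can be. Waegeman et al. [2014] compute worst-case regrets of particular losses for the instance-wise F-measure.

### 2.2 Optimal decisions for IoU

With one foreground class, the optimal classifier thresholds the posterior at a level that depends on the optimal score [Lipton et al., 2014; Koyejo et al., 2014]. This level can be learned from unlabelled inputs [Della Vecchia, 2026], or avoided with a non-decomposable surrogate [Bao and Sugiyama, 2020]. In the multi-class setting, Narasimhan et al. [2015] learn cost matrices and use randomized classifiers. Image-level and instance-level Jaccard objectives are studied by Berman et al. [2018], Dai and Li [2023] and Zhang [2026]. These works go beyond pixel-wise objectives fixed by label counts. We know of no earlier constant-factor guarantee for multi-class mIoU under that restriction.

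Our formulation resembles the oblivious algorithms of Feige and Jozeph [2015] for directed cuts. Randomizing labels with sharpened probabilities appears, for the classification error, in Razaviyayn et al. [2015]. The cancellation of prices in our proofs is the usual argument for the first welfare theorem. The new ingredients are the two IoU inequalities, Lemmas 1 and 2, to which it is applied.

## 3 Method

### 3.1 Problem setup and notations

Let $X$ be a random image together with a uniformly chosen position, and let $Y\in\{0,\dots,K\}$ be the label there. The foreground classes $1,\dots,K$ are scored. The background label $0$ is unscored and is always a permitted output; Section 3.6 treats other conventions. Write $P_k=\Pr(Y=k)$ and $\eta_k=\Pr(Y=k\mid X)$, with $P_k>0$ for $k\ge1$.

A segmenter $g$ outputs label $k$ with probability $g_k(X)$, which we call the *share* of class $k$. Put

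$$r_k=\frac{\mathbb E[g_k\eta_k]}{P_k},\qquad u_k=\frac{\mathbb E[g_k(1-\eta_k)]}{P_k},\qquad IoU_k(g)=\frac{r_k}{1+u_k}.\tag{1}$$

This is the almost sure limit of the dataset IoU over i.i.d. images of a fixed size. Let $mIoU(g)$ be its average over $k=1,\dots,K$, and let $mIoU^*=\sup_g mIoU(g)$.

A **rule** is a segmenter of the form $R(\eta(X),P)$. It is *deterministic* if all shares are $0$ or $1$, and *blind* if it ignores $P$. Its **factor** is the least $F$ such that, on every distribution,

$$1-mIoU(R)\le F\,(1-mIoU^*).$$

Deterministic rules include all pre-computed pixel-wise objectives. Indeed, the population risk of any loss $\ell_P(s,y)$ over unrestricted scores $s$ is minimized by minimizing $\sum_y\eta_y\ell_P(s,y)$ at each pixel. The resulting label can therefore be taken to depend only on $(\eta,P)$. If the infimum is not attained, take a label that recurs along a minimizing sequence.

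### 3.2 Method overview

For $0<t\le\frac12$, define the **calibrated rule** $h^t$ to output the label with the largest score

$$\sigma_0=0,\qquad \sigma_k=\frac{\eta_k-t}{P_k}\quad(k\ge1),\tag{2}$$

with ties going to the smallest index. The threshold $t$ is common to all classes. Frequencies only settle conflicts between classes that exceed it. In particular, $h^{1/2}$ is blind. We write

$$\varphi=\frac{1+\sqrt5}{2},\qquad t_\varphi=\varphi^{-2}\approx0.382.$$

For the randomized rules, let $z_k=(1-\eta_k)/\eta_k$ and define the *demand*

$$d_m(z)=\frac{(m-z)_+}{m+z^2},\qquad d_m(\infty)=0.\tag{3}$$

The **blind randomized rule** gives class $k$ the share $d_3(z_k)$. These shares sum to at most one, and the remainder goes to the background.

The **priced rule** starts from the larger demands $d_4(z_k)$, which may sum to more than one. At a price $\pi\ge0$, set $w_k=\pi P_k/\eta_k$ and

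$$q_k=\begin{cases}\dfrac{d_4(z_k)-w_k}{1-w_k}&\text{if }\eta_k>0\text{ and }w_k<d_4(z_k),\\[2mm]0&\text{otherwise.}\end{cases}\tag{4}$$

At each pixel, the rule uses the smallest $\pi$ for which $\sum_{k\ge1}q_k\le1$. Again the remainder goes to the background.

### 3.3 Theoretical guarantees

**Theorem 1.** *For every $K\ge2$, the smallest possible factors are:*

| | Blind | Distribution-aware |
|---|:-:|:-:|
| Deterministic | $2$ | $\varphi$ |
| Randomized | $4/3$ | $5/4$ |

*The first row is attained by $h^{1/2}$ and $h^{t_\varphi}$, and the second by the blind randomized rule and the priced rule. The right column is also exact for every $K\ge1$ and every fixed label distribution with $P_0\ge2/3$.*

**Remark.** Competition among classes does not worsen the distribution-aware constants: they are the same for one class as for any number. The table also shows that, in the worst case, randomization is worth more than the label distribution, since $4/3<\varphi$.

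A factor on the Jaccard loss says little when $mIoU^*$ is small. The next theorem covers the whole range. Define

$$\alpha_t=\frac{4t(1-t)}{(1-t+t^2)^2},\qquad G(J)=\max_{0\le t\le t_\varphi}\alpha_t\,(J-t).$$

**Theorem 2.** *(a) For $0<t\le t_\varphi$, every $K$ and every distribution,*

$$mIoU(h^t)\ge\alpha_t\,(mIoU^*-t).\tag{5}$$

*(b) Fix a deterministic rule $R$, a label distribution $P$, a level $J\in(0,1]$ and $\gamma>0$. Some distribution with label distribution $P$ has*

$$mIoU^*\ge J-\gamma,\qquad mIoU(R)\le G(J)+\frac1K+(1-P_0)+\gamma.$$

Since $G$ is continuous, $G(J)$ is exactly the best deterministic guarantee, uniform in $K$ and $P$, on tasks with $mIoU^*\ge J$. For example, $G(0.8)\approx0.69$ and $G(0.5)\approx0.28$, while $G(J)\sim J^2$ as $J\to0$.

**Corollary 1.** *Let $t_*=\frac12\big(1-\sqrt{8\sqrt2-11}\big)=0.21995\ldots$ On every distribution, $mIoU^*-mIoU(h^{t_*})\le t_*$. For every $K$ and every $P$ with $P_0\ge1-t_*$, each deterministic rule loses at least $t_*$ on some distribution with label distribution $P$.*

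### 3.4 A practical implementation

The rule $h^t$ is the population solution of a convex pixel-wise loss with two offsets per class. Set $\rho_{k0}=(1-t)/P_k$ and $\rho_{0k}=t/P_k$, fix $s_0=0$, and use

$$\ell_P(s,y)=\sum_{k=1}^KP_k\Big[\mathbb I(y=k)(s_k-\rho_{k0})^2+\mathbb I(y\ne k)(s_k+\rho_{0k})^2\Big].$$

Its conditional minimizer is $s_k=\sigma_k$. At $t=t_\varphi$, the ratio $\rho_{k0}/\rho_{0k}$ equals $\varphi$ for every class.

Alternatively, any of the rules can be applied after ordinary training.

> **Algorithm 1: Distribution-aware decoding**
>
> **Input:** softmax outputs $\hat\eta$ and a rule $R$ from Section 3.2.
>
> 1. Compute $\hat P_k=\mathbb E\,\hat\eta_k(X)$ for each class.
> 2. At each pixel, draw a label from $R(\hat\eta,\hat P)$.

**Corollary 2.** *Suppose $R$ satisfies $mIoU(R)\ge\alpha\,mIoU^*-\beta$ on every distribution, with $\alpha\ge0$. Then Algorithm 1 achieves at least*

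$$\alpha\,mIoU^*-\beta-(1+\alpha)\Delta,\qquad \Delta=\frac1K\sum_{k=1}^K\frac{\mathbb E|\hat\eta_k-\eta_k|}{P_k}.$$

All the guarantees above have this form. By Pinsker's inequality, $\mathbb E|\hat\eta_k-\eta_k|\le\sqrt{\mathcal E/2}$, where $\mathcal E$ is the excess cross-entropy in nats.

### 3.5 Complexity analysis

The calibrated rule and the blind randomized rule take $O(K)$ time and space per pixel, like softmax. The priced rule also needs a bisection for $\pi$ at pixels with excess demand. Each step involves at most four classes, because $d_4(z_k)>0$ requires $\eta_k>1/5$.

### 3.6 Discussions

If label $0$ is not a permitted output, merge it into one foreground class. This lowers mIoU by at most $1/K$.

If label $0$ is scored, each of its errors is also an error of a foreground class. Hence

$$1-IoU_0\le\sum_{k\ge1}\frac{P_k}{P_0}(1+u_k)(1-IoU_k).$$

The four rules of Theorem 1 have $u_k\le2$, so their factors are multiplied by at most $1+3\max_{k\ge1}P_k/P_0$. We do not claim exact constants under these two conventions.

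The lower bounds concern population minimizers over unrestricted scores. They do not exclude finite-sample benefits of margins. Nor do they apply to methods that tune thresholds on model outputs or use non-decomposable losses. They measure what is lost, in the worst case, by omitting such steps.

## 4 Comparison with other learning objectives

The comparisons here are analytic; we report no network experiments.

### 4.1 Class weights and logit adjustment

Weighted and logit-adjusted cross-entropy both lead to rules of the form $\arg\max_{0\le j\le K}\omega_j(P)\,\eta_j$.

**Proposition 1.** *For any positive weights $\omega_j(P)$, this rule has factor at least $K^{1/3}$. Plain cross-entropy has factor at least $K$.*

Thus no weighting formula gives a factor independent of $K$. The subtraction of $t$ in (2) is what makes such a factor possible.

### 4.2 Margin calibration

Take one foreground class with margin $\lambda$, and apply the calibrated log-loss of Yu et al. [2021] to that class. Its conditional risk is

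$$\eta_1\log_2(1+2^{\rho_{10}-\lambda})+(1-\eta_1)\log_2(1+2^{\rho_{01}+\lambda}).$$

Differentiating at $\lambda=0$ shows that the minimizer is positive exactly when

$$z_1<\frac{1+2^{-\rho_{01}}}{1+2^{-\rho_{10}}}.$$

Yu et al. report that their $\rho_{10}$ is usually much smaller than $\rho_{01}$. Whenever $\rho_{10}\le\rho_{01}$, all pixels with $\eta_1<1/2$ are rejected. A class whose posterior is just below $1/2$ on its whole support then shows that the factor is at least $2$.

Reversing the asymmetry repairs this. With $\rho_{01}=0$ and $\rho_{10}=3\log_2\varphi\approx2.08$, the condition becomes $z_1<\varphi$, which is the optimal rule $h^{t_\varphi}$.

## 5 Conclusion

We have determined the worst-case value of the label distribution for mIoU. Pre-computed pixel-wise objectives can guarantee a Jaccard loss within the golden ratio of optimal, and no smaller factor. Randomized labelling improves this to $5/4$. In both cases the frequencies are needed only to resolve conflicts between plausible classes.

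## A Appendix

### A.1 Proof of Theorem 2(a) and the deterministic guarantees in Theorem 1

Fix $0<t\le\frac12$. Put $c=(1-t)/t\ge1$ and

$$\psi_t(a)=\frac1{1+c(1-a)}=\frac{t}{1-(1-t)a}.$$

A linear-fractional function is monotone, so

$$\frac{a+T}{1+cT}\ \text{ lies between }a\text{ and }\psi_t(a)\quad\text{for }0\le T\le1-a.\tag{6}$$

Suppose $\alpha>0$ satisfies

$$\alpha(1-t)\le\min\{1,4t\},\qquad \alpha(a-t)\le\psi_t(a)\ \text{ for all }a\in[0,1].\tag{7}$$

**Lemma 1.** *Let $a,b,x,y,v,w\ge0$ have sum at most one, and set*

$$A=\frac{a+b+v+w}{1+c(b+w)+v/c},\qquad B=\frac{a+b+x+y}{1+c(b+y)}.$$

*Then $\alpha\,[A-t-(1-2t)v+(1-t)^2x]\le B$.*

*Proof.* With $a+v$ and the other variables fixed, the left side minus the right side is convex in $v$. With $a+x$ and the other variables fixed, it is affine in $x$. Moving to an endpoint in these two directions in turn, it suffices to treat the cases $x=v=0$ and $a=0$.

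*Case $x=v=0$.* By (6), both $A$ and $B$ lie between $a$ and $\psi_t(a)$. It is enough to check $\alpha(a-t)\le\psi_t(a)$, which is in (7), and

$$\alpha(\psi_t(a)-t)=\alpha(1-t)\,a\,\psi_t(a)\le a.$$

*Case $a=0$.* We first show $A\le t+(1-2t)v$. Since $A$ is monotone in $b+w\in[0,1-v]$, we check the two endpoints. At $b+w=0$, use

$$(t+(1-2t)v)(1+v/c)-v=t(1-v)(1-v+v/c)\ge0.$$

At $b+w=1-v$, the function $A=1/(1+c(1-v)+v/c)$ is convex in $v$. It equals $t$ at $v=0$ and $1-t$ at $v=1$, which gives the bound.

It remains to show $\alpha(1-t)^2x\le B$. By (6), $B\ge\min\{x,\psi_t(x)\}$. By (7), $\alpha(1-t)^2x\le x$ and

$$\alpha(1-t)^2x\le4t(1-t)x\le\psi_t(x).$$

The last step is $4\xi(1-\xi)\le1$ with $\xi=(1-t)x$. ∎

**Applying the lemma.** Let $h=h^t$, let $g$ be any segmenter, and fix a class $k$. Consider the shares

$$f_0=h_kg_k,\qquad f_1=h_k(1-g_k),\qquad f_2=(1-h_k)g_k.$$

Define $r^{(i)},u^{(i)}$ from $f_i$ as in (1), and put

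$$\Lambda_i=\mathbb E[f_i\sigma_k]=(1-t)r^{(i)}-t\,u^{(i)}.$$

Where $h_k=1$ we have $\eta_k\ge t$, so $u^{(i)}\le c\,r^{(i)}$ for $i=0,1$. Where $h_k=0$ we have $\eta_k\le1-t$, since otherwise $\sigma_k$ would be the only positive score. So $u^{(2)}\ge r^{(2)}/c$. We can therefore find nonnegative numbers with

$$r^{(0)}=a+b,\quad u^{(0)}=cb,\qquad r^{(1)}=x+y,\quad u^{(1)}=cy,$$

$$r^{(2)}=v+w,\qquad \min\{u^{(2)},c\,r^{(2)}\}=v/c+cw.$$

Their sum is at most one because $f_0+f_1+f_2\le1$. Moreover,

$$IoU_k(h)=B,\quad IoU_k(g)\le A,\quad \Lambda_1=(1-t)x,\quad (\Lambda_2)_+=\frac{1-2t}{1-t}\,v.$$

Since $\sigma_k\ge0$ wherever $f_1>0$, and $f_2-f_1=g_k-h_k$, we have $(\Lambda_2)_+-\Lambda_1\le\mathbb E[(g_k-h_k)(\sigma_k)_+]$. Lemma 1 now gives

$$\alpha(IoU_k(g)-t)\le IoU_k(h)+\alpha(1-t)\,\mathbb E[(g_k-h_k)(\sigma_k)_+].$$

At every pixel, $\sum_k(g_k-h_k)(\sigma_k)_+\le0$ by the definition of $h$. Averaging over $k$ and taking the supremum over $g$ yields

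$$mIoU(h^t)\ge\alpha\,(mIoU^*-t).\tag{8}$$

**Checking (7).** Let $S=1-t+t^2=t+(1-t)^2$. Then $S^2\ge4t(1-t)^2$ and $S\ge1-t$, so $\alpha_t$ satisfies the first condition. The second follows from the AM–GM bound

$$(1-t)(a-t)\cdot\big(1-(1-t)a\big)\le S^2/4.$$

This proves (5). Equality holds in the last display at $a_t=\frac12\big(t+\frac1{1-t}\big)$, which increases with $t$ and equals $1$ at $t_\varphi$. Thus

$$\psi_t(a_t)=\alpha_t(a_t-t)\qquad(0<t\le t_\varphi).\tag{9}$$

At $t=t_\varphi$ we have $\alpha_t=\varphi=1/(1-t)$, so (8) says that the factor is at most $\varphi$. For $t=\frac12$, the value $\alpha=2$ satisfies (7), because $1-(2a-1)(2-a)=(1-a)(3-2a)\ge0$. This gives the factor $2$. ∎

### A.2 Proof of the randomized guarantees in Theorem 1

Fix a class $k$, write $z=z_k$, and let $\nu$ be the law of $X$ given $Y=k$. For a share function $f$, the quantities in (1) satisfy $r(f)=\int f\,d\nu$ and $u(f)\ge\int zf\,d\nu$. Equality holds if $f$ vanishes where $\eta_k=0$.

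**Lemma 2.** *Let $m\in\{3,4\}$, $d=d_m(z)$ and $0\le q\le d$. Let $w\ge0$ be $\nu$-integrable. Suppose that, $\nu$-almost everywhere,*

1. *$d-q\le w(1-q)$;*
2. *wherever $q>0$, both $w\le\frac25$ and $q\,(z-1+\frac53w)\le\frac1m$.*

*Then every share function $g$ satisfies*

$$1-IoU_k(q)\le\Big(1+\frac1m\Big)\big(1-IoU_k(g)\big)+\int w(g-q)\,d\nu.$$

*Proof.* Put $J=IoU_k(g)$ and $I=1-(1+\frac1m)(1-J)$. Define

$$q'=gd+(1-g)q,\qquad C=\int g(d-q)\,d\nu,\qquad W=\int(1-g)wq\,d\nu.$$

Since $r(q)=r(q')-C$ and $u(q)\le u(q')$, we have $IoU_k(q)\ge IoU_k(q')-C$. Condition 1 gives $\int w(q-g)\,d\nu\le W-C$. So it suffices to prove $IoU_k(q')\ge I+W$.

We have $zd\le z\,d_4(z)\le\frac23$, because $5z^2-12z+8>0$. Hence $1+u(q')\le\frac53$, and it suffices to prove

$$D:=r(q')-I\,(1+u(q'))-\tfrac53W\ge0.$$

If $I\le0$, this follows from $W\le\frac25r(q')$. Assume $I>0$, and expand

$$D=\int g\,[d(1-Iz)-I]\,d\nu-\int(1-g)\big[I+q(Iz-1+\tfrac53w)\big]\,d\nu.\tag{10}$$

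Let $\zeta=(1-J)/J\in[0,m)$, so that $I=\frac{m-\zeta}{m(1+\zeta)}$, and set

$$s=\frac{m+1}{(1+\zeta)(m+\zeta^2)}.$$

Comparing coefficients of $z$ verifies the identity

$$(m-z)(1-Iz)-(m+z^2)\big(I+s(\zeta-z)\big)=s\,(z-\zeta)^2(z+\zeta).$$

So the first bracket in (10) is at least $s(\zeta-z)$ for $z\le m$. The bound persists for $z\ge m$, where the bracket is constant.

The quantity $q(Iz-1+\frac53w)$ is affine in $I$. By condition 2 it is at most $0$ at $I=0$ and at most $1/m$ at $I=1$. So the second bracket is at most $(1+\frac1m)I$. This in turn is at most $s$, because

$$m^2-(m-\zeta)(m+\zeta^2)=\zeta(\zeta^2-m\zeta+m)\ge0\quad\text{for }m\le4.$$

Substituting both bounds into (10) gives

$$D\ge s\,\big[(1+\zeta)r(g)-1-u(g)\big]=0.\qquad∎$$

**The blind rule.** The identity $(3+z^2)-(3-z)(1+z^2)=z(z-1)^2$ shows that

$$d_3(z_k)\le\frac1{1+z_k^2}\le\frac{\eta_k^2}{\sum_j\eta_j^2}.$$

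So the shares sum to at most one. Apply Lemma 2 with $m=3$, $q=d$ and $w=0$. Condition 2 reduces to $z^2-3z+3\ge0$. This gives the factor $4/3$, in fact for each class separately.

**The priced rule.** If the demands sum to more than one, then all $\eta_k<1$, and the shares (4) decrease continuously to zero as $\pi$ grows. Thus the price exists, is at most $\max_k1/P_k$, and satisfies $\sum_kq_k=1$ whenever it is positive.

Condition 1 holds with equality where $q_k>0$. Elsewhere it holds because $w_k\ge d_4(z_k)$. We check condition 2 at a pixel with $q=q_k>0$, writing $w=w_k$.

*The bound $w\le\frac25$.* We may assume $\pi>0$. Since $25\eta^2-22\eta+5>0$ for all $\eta$,

$$d_4(z_j)=\frac{\eta_j(5\eta_j-1)_+}{5\eta_j^2-2\eta_j+1}\le\frac5{12}(5\eta_j-1)_+.$$

The function $(5\eta-1)_+$ is nondecreasing and superadditive on $[0,\infty)$. Summing over the other foreground classes gives

$$0<\frac{z(1+z)}{(4+z^2)(1-w)}=1-q=\sum_{j\ne k}q_j\le\frac5{12}\cdot\frac{(4z-1)_+}{1+z}.$$

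Hence $z>\frac14$ and

$$1-w\ge\frac35\cdot\frac{4z(1+z)^2}{(4+z^2)(4z-1)}\ge\frac35,$$

since the numerator exceeds the denominator by $(3z-2)^2$.

*The bound $q(z-1+\frac53w)\le\frac14$.* Here $z<4$. Expanding,

$$3(4+z^2)\Big[1-w-4\big(d_4(z)-w\big)\big(z-1+\tfrac53w\big)\Big]=12wz(z-1)^2+Q(z),$$

where

$$Q(z)=(15+9w+20w^2)z^2-(60-56w)z+20(1-w)(3-4w).$$

The discriminant of $Q$ is $-16w\,(30+89w-520w^2+400w^3)$. The cubic factor is concave on $[0,\frac25]$, with endpoint values $30$ and $8$, so it is positive there. Hence $Q\ge0$, which is the required bound.

Finally, apply Lemma 2 with $m=4$ to every class, against any segmenter $g$. By the definition of $w_k$,

$$\int w_k(g_k-q_k)\,d\nu\le\mathbb E[\pi(g_k-q_k)].$$

The right sides sum to at most zero, since $\sum_kq_k=1$ wherever $\pi>0$. This gives the factor $5/4$. ∎

### A.3 Proof of the lower bounds in Theorem 1

Any joint law of $(X,Y)$ with finite support can be realized by constant images with constant masks. So it suffices to specify masses on finitely many posteriors. Let $e_0,\dots,e_K$ be the vertices of the simplex.

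A *block* $(a,\tau)$ for class $k$ puts mass $aP_k$ on the posterior $e_k$ and mass $(1-a)P_k/\tau$ on the mixed posterior $\tau e_k+(1-\tau)e_0$. Choose one block per class and put the remaining mass on $e_0$. If every $\tau\ge1-P_0$, the blocks have total mass at most one, and the label distribution is $P$.

A deterministic competitor attains $\max\{a,\psi_\tau(a)\}$ on all blocks simultaneously. A rule giving class $k$ the share $q$ at the mixed posterior has

$$IoU_k\le\frac{a+(1-a)q}{1+(1-a)q\,(1-\tau)/\tau},\tag{11}$$

whatever it does elsewhere. The share $q$ depends only on $k$, $\tau$ and $P$. We may therefore choose each block after inspecting $q$, independently of the other blocks.

*Deterministic, distribution-aware.* Take $\tau=t_\varphi$. If $q=0$, choose $a=0$. The rule's loss on the class is $1$ and the competitor's is $1/\varphi$. If $q=1$, choose $a=1-\gamma$. The rule loses at least $\varphi\gamma/(1+\varphi\gamma)$ and the competitor at most $\gamma$. Summing over classes and letting $\gamma\to0$ gives $F\ge\varphi$.

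*Randomized, distribution-aware.* Take $\tau=\frac13$. If $q\le\frac14$, choose $a=0$. The rule loses at least $\frac56$ and the competitor $\frac23$. If $q>\frac14$, choose $a=1-\gamma$. The competitor loses at most $\gamma$, and the rule at least

$$\frac{\gamma(1+q)}{1+2\gamma q}\ge\frac54\cdot\frac{\gamma}{1+2\gamma}.$$

Hence $F\ge\frac54$.

*Blind rules.* At the posterior $(e_1+e_2)/2$, one of the two classes, say class 1, has share at most $\frac12$. For a deterministic rule its share is $0$. Put mass $2\gamma$ on this posterior and divide the rest equally among $e_2,\dots,e_K$. Labelling the mixed pixels as class 1 gives a total loss tending to $\frac12$ as $\gamma\to0$. The rule loses at least $\frac23$ on class 1, and loses $1$ if it is deterministic. This gives $F\ge\frac43$ and $F\ge2$. ∎

### A.4 Proof of Theorem 2(b) and Corollary 1

Put $\varepsilon=1-P_0$. Say that class $k$ *accepts* $\tau$ if $R$ outputs $k$ at $\tau e_k+(1-\tau)e_0$. Let $t_k$ be the infimum of the accepted $\tau\in[\varepsilon,1]$, with $t_k=1$ if there are none.

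Call a pair $(J',I')$ *available* for class $k$ if, for every $\gamma>0$, some block with $\tau\ge\varepsilon$ gives the competitor at least $J'-\gamma$ and makes the bound (11) at most $I'+\gamma$. The following pairs are available:

- $(1,1)$, using $a=1$.
- $(t_k,\varepsilon)$, using $a=0$. Take $\tau$ just below $t_k$ if $t_k>\varepsilon$, and $\tau=\varepsilon$ otherwise.
- $(a,\psi_{t_k}(a))$ for every $a$, if $t_k<1$. Take an accepted $\tau$ close to $t_k$.

We claim that a convex combination of at most two available pairs has first coordinate at least $J$ and second coordinate at most $G(J)+\varepsilon$.

1. If $J\le t_k$, use $(t_k,\varepsilon)$.
2. If $t_\varphi\le t_k<J$, combine $(t_k,\varepsilon)$ and $(1,1)$. The claim follows from $\frac{J-t_k}{1-t_k}\le\varphi(J-t_\varphi)\le G(J)$.
3. If $t_k<t_\varphi$ and $t_k<J\le a_{t_k}$, combine $(t_k,\varepsilon)$ and $(a_{t_k},\psi_{t_k}(a_{t_k}))$. By (9), the second coordinate is at most $\varepsilon+\alpha_{t_k}(J-t_k)$.
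4. If $t_k<t_\varphi$ and $J>a_{t_k}$, then $J=a_t$ for some $t\in(t_k,t_\varphi]$. Use $(J,\psi_{t_k}(J))$, noting that $\psi_{t_k}(J)\le\psi_t(J)=\alpha_t(J-t)$.

Now regard the $K$ mixing weights as variables in $[0,1]^K$. Minimize the sum of the second coordinates, subject to the first coordinates summing to at least $KJ$. The minimum is at most $K(G(J)+\varepsilon)$. There is only one constraint besides the box, so an optimal vertex has at most one fractional weight. Give that class the pair $(1,1)$ instead. This preserves the constraint and adds at most $1$ to the objective. Realizing each chosen pair within $\gamma$ proves Theorem 2(b).

For Corollary 1, note that $t_*(1-t_*)=3-2\sqrt2$, so $\alpha_{t_*}=1$. The upper bound is then (5). For the lower bound, use the block $(0,t_*)$ for each class that does not accept $t_*$, and the block $(a_{t_*},t_*)$ for each class that does. By (9) and (11), the competitor gains at least $t_*$ on every class. ∎

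### A.5 Proof of Corollary 2

For any segmenter, $IoU_k=T/U$ with $T=\mathbb E[g_k\eta_k]$ and $U=\mathbb E[g_k+(1-g_k)\eta_k]\ge P_k$. Define $\hat T$ and $\hat U$ likewise from $\hat\eta$. Since $\hat T\le\hat U$,

$$\left|\frac{\hat T}{\hat U}-\frac TU\right|\le\frac{|\hat T-T|+|\hat U-U|}{U}\le\frac{\mathbb E|\hat\eta_k-\eta_k|}{P_k}.$$

So replacing $\eta$ by $\hat\eta$ changes the mIoU of every segmenter, and hence $mIoU^*$, by at most $\Delta$. Apply the guarantee of $R$ to the distribution with posterior $\hat\eta$, whose label distribution is $\hat P$. ∎

### A.6 Proof of Proposition 1

Suppose the factor $F$ is finite. Fix $\delta>0$ and a positive $P$ with $P_1\le\delta P_j$ for all $j\ne1$. Normalize $\omega_0=1$. In each example below, a small fraction $\gamma$ of one class lies on a mixed posterior. All other mass lies on vertices, arranged so that the label distribution is $P$.

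First mix class $j$ with the background, at odds $z=(1-\eta_j)/\eta_j$. Accepting these pixels loses $z\gamma/(1+z\gamma)$, and rejecting them loses $\gamma$. The rule accepts if $z<\omega_j$ and rejects if $z>\omega_j$. Letting $\gamma\to0$, and then $z\to\omega_j$ from either side, gives $1/F\le\omega_j\le F$.

Next put a fraction $\gamma$ of class 1 on a posterior close to $\eta_j\propto1/\omega_j$, perturbed so that class 1 wins. Its odds $z$ can be made arbitrarily close to

$$\sum_{j\ne1}\frac{\omega_1}{\omega_j}\ge\frac K{F^2}.$$

The rule loses at least $z\gamma/(1+z\gamma)$. Labelling these pixels as background loses $\gamma$ on class 1 and at most $\delta z\gamma$ on the other foreground classes together. Hence $F\ge1/(1/z+\delta)$, and so $F\ge1/(F^2/K+\delta)$. Letting $\delta\to0$ gives $F^3\ge K$. For plain cross-entropy the sum above equals $K$, and the same argument gives $F\ge K$. ∎
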